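# The PL Condition Without Smoothness Saves Only One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of robust policy gradient derives an $O(\epsilon^{-2})$ rate in one dimension from Lipschitz continuity and a PL (gradient domination) condition alone, and asks for a multi-dimensional extension. We determine what these two properties give on a fixed convex body in $\mathbb R^d$. The randomized query complexity of finding an $\epsilon$-optimal point is $\Theta(\epsilon^{-1}\log\log\frac1\epsilon)$ for $d=2$ and $\Theta(\epsilon^{-(d-1)})$ for $d\ge3$. The lower bounds hold for $C^\infty$ functions with no prescribed curvature bound, while the upper bounds use only function values. Gradient ascent itself has no uniform rate on this class, even in the plane. These results limit the proposed technique. They are not lower bounds for tabular robust MDPs with bounded rewards, which have further structure.

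## 1 Introduction

Robust Markov decision processes (MDPs) ask for the policy with the best worst-case return over a set of models. The robust return is in general neither concave nor differentiable. Global guarantees for policy gradient therefore rest on a PL condition, which bounds the sub-optimality of a policy by its best first-order improvement [1, 16].

The work [3] combines this condition with a sufficient increase lemma to obtain an $O(L\epsilon^{-1})$ rate, where $L$ is a Lipschitz constant of the gradient. It then tries to do without a smoothness assumption in two ways. Its Proposition 1 assumes only differentiability and takes $L$ to be the largest gradient norm, although that number does not control how fast the gradient changes. Its Section 4.1 drops differentiability, argues that Lipschitz continuity and PL give an $O(\epsilon^{-2})$ rate in one dimension, and leaves higher dimensions open.

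Both attempts raise the same question: how many queries are needed to maximize a Lipschitz function that satisfies the PL condition? Without PL, the answer is the grid search bound $\Theta(\epsilon^{-d})$ [14].

Our contributions, for a fixed convex body and a fixed PL constant $C\ge1$, are as follows.

- For $d\ge3$ the complexity is $\Theta(\epsilon^{-(d-1)})$. Hence no algorithm attains $O(\epsilon^{-2})$ on this class when $d\ge4$.
- For $d=2$ the complexity is $\Theta(\epsilon^{-1}\log\log\frac1\epsilon)$. The extra factor is the cost of a binary search for the scale of the distance to the optimum, and we show that it cannot be avoided.
- Methods that start at the centre of the unit disc and stay in the span of their gradients have no uniform rate, even on $C^\infty$ members of the class.
- The hard functions are robust returns of s-rectangular robust MDPs, provided policies are tied across states and the rewards may depend on $\epsilon$ without bound.

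### Related Work

Table 1: Complexity of global optimization

| Assumptions | Complexity | Remark |
|---|---|---|
| PL, $L$-smooth | $O(L\epsilon^{-1})$ | [3, 17] |
| PL, robust return with bounded rewards | $O(\epsilon^{-4})$ | [10, 16] |
| PL, Lipschitz, $d=1$ | $O(\epsilon^{-2})$ | [3] |
| Lipschitz, near-stationary points optimal | $\Omega(e^{d/36})$ at constant $\epsilon$ | [11] |
| Lipschitz only | $\Theta(\epsilon^{-d})$ | [14] |
| PL, Lipschitz, $d=2$ | $\Theta(\epsilon^{-1}\log\log\frac1\epsilon)$ | Ours |
| PL, Lipschitz, $d\ge3$ | $\Theta(\epsilon^{-(d-1)})$ | Ours |

**Non-smooth lower bounds.** The closest results are those of Kornowski and Shamir [12] and of Kornowski, Padmanabhan and Shamir [11]. The latter prove an exponential lower bound in $d$ for Lipschitz functions whose near-stationary points are all globally optimal. In fixed dimension that bound is a constant. Theorem 1 uses their idea of attaching a randomly oriented cone to a point that cannot be located, with a new cone of aperture $O(\epsilon)$. Theorem 2 needs a different mechanism.

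**Low-dimensional search.** Bubeck and Mikulincer [6] and Hollender and Zampetakis [9] find stationary points of smooth functions by trapping the gradient flow in shrinking boxes. Our algorithms combine trapping with the random warm start of Aldous [2]. The paper [6] also derives lower bounds from unpredictable walks [4]. Our planar ridge uses a drift summed over scales, in the manner of Häggström and Mossel [8].

**Smooth PL functions.** Lower bounds under smoothness appear in [13, 18], and fixed-dimensional bounds appear in [15].

**Robust MDPs.** Kitamura et al. [10] show that the PL condition fails for general uncertainty sets and give sufficient conditions for it. The rates in [10, 16] also use weak concavity of the robust return.

## 2 Preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $\partial f$ is the Clarke subdifferential [7]. The *germ* of $f$ at $x$ is its restriction to arbitrarily small neighbourhoods of $x$.

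### 2.1 Robust Markov Decision Processes

Let $\rho^\pi_{(P,R)}$ be the discounted return of a policy $\pi$ under kernel $P$ and reward $R$. The robust return is $\rho^\pi_{\mathcal U}=\min_{(P,R)\in\mathcal U}\rho^\pi_{(P,R)}$. The set $\mathcal U$ is s-rectangular if it is a product over states. As in [3, Section 4.1], we replace the policy set by a set $X$ and the robust return by a function $f$.

### 2.2 Function Class and Queries

**Assumption 1.** *$X\subset\mathbb R^d$ is compact and convex, and contains $B(0,1)$.*

Every convex body has this form after translation and scaling.

**Assumption 2.** *$f:\mathbb R^d\to\mathbb R$ is 1-Lipschitz and, with $f^*=\max_Xf$,*
$$f^*-f(x)\le C\min_{g\in\partial f(x)}\max_{y\in X}\langle y-x,g\rangle\qquad\forall x\in X.\tag{1}$$

Condition (1) is the PL condition of [3]. We fix $C\ge1$ and call this class $\mathcal F(X,C)$. Concave functions satisfy (1) with $C=1$.

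A query at $x\in X$ returns the germ of $f$ at $x$, and hence all derivatives that exist. Let $N(\epsilon)$ be the least $T$ for which some randomized algorithm with $T$ queries has the following guarantee: for every $f\in\mathcal F(X,C)$, with probability at least $1/2$ it queries a point with $f\ge f^*-\epsilon$.

Asymptotic notation refers to $\epsilon\to0$ with $d,X,C$ fixed. In the lower bounds we draw $f$ at random, so by averaging we may fix the algorithm's coins.

## 3 Main

The hard functions start from the shallow cone $b(x)=-\lambda\|x\|$, where $\lambda$ is of order $\epsilon$. A thin ridge leaves the apex and climbs to a small summit. The ridge makes (1) hold, but it is invisible from outside.

**Lemma 1 (Ridge).** *Let $0<\lambda\le1/100$, let $0<\delta\le R\le1$, and let $u$ be a unit vector. Define the summit $\Sigma=B(Ru,11\lambda)$. There is $F\in C^\infty(\mathbb R^d)$ such that:*

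*(a) $\|\nabla F\|\le2$, $\max F\le6\lambda$, and $\max F-F\le60\|\nabla F\|$ on $B(0,3)$;*

*(b) $F\le\max F-3\lambda/4$ outside $\Sigma$;*

*(c) $F=b$ near every point outside $B(0,\delta)\cup\{x:\|x\|<R,\ \angle(x,u)\le5\lambda\}\cup\Sigma$;*

*(d) on $\{\|x\|<R\}$, $F$ equals a function $F_\infty$ that depends only on $\lambda,\delta,u$.*

*Proof.* See Appendix A. □

We will hide the ridge by a change of variables. The next lemma shows that this preserves the PL condition.

**Lemma 2 (Transfer).** *Let $\Phi$ be a $C^\infty$ diffeomorphism of $\mathbb R^d$ that maps $B(0,3)$ onto itself and preserves the norm outside it. Suppose $\|D\Phi\|,\|(D\Phi)^{-1}\|\le M$. Put $K=60M$ and $a=1/(K+3)$. Then*
$$f(x)=\frac aK\,F(\Phi(x/a))$$
*is a $C^\infty$ member of $\mathcal F(X,1)$. Moreover, $f^*-f(x)\ge\frac{3\lambda}{4K(K+3)}$ unless $\Phi(x/a)\in\Sigma$.*

*Proof.* We have $\|\nabla f\|\le2M/K\le1$. The global maximum of $f$ is attained in $B(0,3a)\subset X$, so the last claim follows from Lemma 1(b).

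If $\|x\|\le3a$, Lemma 1(a) and the chain rule give
$$f^*-f(x)\le aK\|\nabla f(x)\|=(1-3a)\|\nabla f(x)\|.$$
This implies (1), because $B(x,1-3a)\subset X$.

If $\|x\|>3a$, then $f=-\lambda\|\cdot\|/K$ near $x$. The choice $y=-x/\|x\|$ gives $\langle y-x,\nabla f(x)\rangle=\lambda(1+\|x\|)/K$. This is at least $f^*-f(x)$, since $f^*\le6a\lambda/K\le\lambda/K$. □

It therefore suffices to show that an algorithm querying $F\circ\Phi$ is unlikely to reach $\Phi^{-1}(\Sigma)$.

### 3.1 Lower Bound in Every Dimension

We first hide the apex. The lemma below is a variant of the one-dimensional construction in [11, 12].

**Lemma 3 (Hidden Apex).** *For every $T\ge1$ there are $\delta\in(0,1]$ and a random $\Phi$ satisfying the hypotheses of Lemma 2 with $M=2$, with the following property. Any algorithm making $T$ queries to $b\circ\Phi$ queries a point with $\|\Phi(x)\|\le\delta$ with probability at most $1/4$.*

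*Proof.* Let $m=8T$ and draw independent uniform signs $s_1,\dots,s_m$. Put
$$r_j=16^{-j},\qquad y_0=0,\qquad y_j=y_{j-1}+\tfrac18s_jr_{j-1}e_1,\qquad B_j=B(y_j,r_j).$$
Given $s_1,\dots,s_{j-1}$, the two candidates for $B_j$ are disjoint and lie in $B(y_{j-1},r_{j-1}/4)$.

Take a smooth $\chi$ with $\chi=1$ on $[0,\frac12]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le3$. Define
$$\Phi(x)=x-\sum_{j=1}^m\chi\!\left(\frac{\|x-y_{j-1}\|}{r_{j-1}}\right)(y_j-y_{j-1}).$$
The summands vary on disjoint annuli, so $\|D\Phi-I\|\le3/8$. Thus $\Phi$ is a diffeomorphism with $M=2$, and it is the identity outside $B(0,1)$. On $B_m$ we have $\Phi(x)=x-y_m$. With $\delta=r_m$, the condition $\|\Phi(x)\|\le\delta$ therefore means $x\in B_m$.

Outside $B_j$, the germs of $\Phi$ depend only on $s_1,\dots,s_j$. Let $\nu_k$ be the least $j$ such that the first $k$ queries avoid $B_j$, or $m+1$ if there is none. For $j\le m$, the signs $s_1,\dots,s_j$ determine the event $\{\nu_k=j\}$ and, on that event, the next query. That query lies in $B_{j+i}$ with conditional probability at most $2^{-i}$.

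Hence $\mathbf E[\nu_{k+1}-\nu_k]\le2$. Since $\nu_0=0$, Markov's inequality gives $\mathbf P(\nu_T>m)\le2T/m=1/4$. □

**Theorem 1.** *For $d\ge2$ and $\epsilon\le10^{-7}$,*
$$N(\epsilon)\ge\tfrac14\,(10^6\epsilon)^{-(d-1)}.$$
*This holds even for the $C^\infty$ members of $\mathcal F(X,1)$.*

*Proof.* Take $\lambda=2\cdot10^4\epsilon$ and $R=1$. Take $\Phi,\delta$ from Lemma 3, and let $u$ be uniform on the sphere and independent of $\Phi$. By Lemma 2 with $K=120$, every $\epsilon$-optimal point corresponds to a point of $\Sigma$.

For fixed $y\neq0$, the variable $\sin\angle(y,u)$ has density proportional to $t^{d-2}/\sqrt{1-t^2}$ on $[0,1]$. Rescaling $t$ shows that $\mathbf P(\sin\angle(y,u)\le\alpha)\le\alpha^{d-1}$.

Run the algorithm on $b\circ\Phi$. Its queries $q_1,\dots,q_T$ are independent of $u$. With probability at least $\frac34-T(11\lambda)^{d-1}$, all of them satisfy
$$\|\Phi(q_i)\|>\delta\qquad\text{and}\qquad\sin\angle(\Phi(q_i),u)>11\lambda.$$
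In that case Lemma 1(c) shows that the run on $F\circ\Phi$ is identical and avoids the summit. Success probability $1/2$ thus requires $T\ge\frac14(11\lambda)^{-(d-1)}$. □

For the ascent methods considered in [3], the same construction gives more.

**Corollary 1 (No rate for gradient ascent).** *Let $X$ be the unit disc. Consider a randomized algorithm that starts at $0$ and queries only points in the span of the gradients it has seen. For every $T$ there is a $C^\infty$ function $f\in\mathcal F(X,1)$ on which, with probability at least $3/4$, its first $T$ queries all satisfy $f^*-f>10^{-7}$.*

*Proof.* Take $\lambda=1/100$, $R=1$, $u=e_2$, and $\Phi,\delta$ from Lemma 3. The map $\Phi$ preserves the axis $\mathbb Re_1$, and $b\circ\Phi$ is even in $x_2$. By Lemma 1(c), $F\circ\Phi=b\circ\Phi$ near every axis point with $\|\Phi(x)\|>\delta$, so the gradient there is parallel to $e_1$.

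Outside the event of probability at most $1/4$ in Lemma 3, induction shows that the runs on the two functions agree and stay on the axis. The axis misses $\Sigma$, and Lemma 2 gives the stated gap. □

This covers projected gradient ascent with adaptive or normalized steps, momentum, and line searches whose trial points count as queries.

### 3.2 Lower Bound in the Plane

For $d=2$, Theorem 1 is not tight. We now hide the length $R$ of the ridge among about $\log\frac1\epsilon$ scales. Testing whether the ridge reaches a given scale costs about $1/\epsilon$ queries and yields one bit. To prevent the algorithm from simply following the ridge, we also twist it at random.

**The twist.** Let $J$ be a large integer and set
$$n=2^J,\quad\lambda=1/n,\quad\ell=\lfloor J/8\rfloor,\quad\delta=e^{-\ell}\ge n^{-1/5},\quad\beta=J^{-2/3},\quad u=e_1.$$
A dyadic interval is a set $\{k2^i+1,\dots,(k+1)2^i\}$ with $k,i\ge0$. Draw the following variables independently:

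- $\xi_I$ uniform on $[-1,1]$, for each dyadic $I$ with $|I|<n$;
- $\zeta_I$ uniform on $[-\pi,\pi]$, for each dyadic $I$ with $|I|=n$.

For an integer $v\ge1$, let $I(v)$ be the dyadic interval of length $n$ containing $v$, and put
$$S_v=\beta\sum_{I\ni v,\ |I|<n}\xi_I,\qquad s_v=\zeta_{I(v)}+\arctan S_v.$$
Then $|s_v|\le5$. Fix a smooth $\kappa$ with $\kappa=0$ on $(-\infty,\frac14]$, $\kappa=1$ on $[\frac34,\infty)$ and $0\le\kappa'\le3$. Define
$$\Theta(t)=\frac1n\sum_{v\ge1}s_v\,\kappa(t-v+1),\qquad t(x)=n\ln\frac{\|x\|}\delta,\qquad c(x)=\max\{0,\lceil t(x)\rceil\}.$$

Let $\Phi$ rotate each $x$ about the origin by the angle $-\Theta(t(x))$. It preserves norms and is the identity near $0$. In orthonormal polar frames, $D\Phi$ is a shear of size $n|\Theta'|\le15$, so Lemma 2 applies with $M=16$.

Let $\mathcal G_v$ be the σ-field generated by the variables whose intervals meet $\{1,\dots,v\}$. The germ of $\Phi$ at $x$ is determined by $\mathcal G_{c(x)}$.

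**The length.** Independently of the twist, draw $\tau$ uniformly from the integers in $(\ell n/2,\ell n]$, and set $R=\delta e^{\tau/n}$.

Say that a point $q$ with $c(q)\ge1$ *lands* if its polar angle is within $10/n$ of $\Theta(c(q))$ modulo $2\pi$. For such $q$ we have $|\Theta(t(q))-\Theta(c(q))|\le5/n$. Lemma 1(c,d) therefore shows that, when $\Phi(q)\notin\Sigma$, the answer at $q$ is the germ of
$$\begin{cases}F_\infty\circ\Phi&\text{if }t(q)<\tau,\\ b&\text{if }t(q)\ge\tau,\text{ or if }c(q)\ge1\text{ and }q\text{ does not land.}\end{cases}\tag{2}$$

Call $v\ge1$ *bad* if $\big|\beta\sum_{I\ni v,\ 2^i\le|I|<n}\xi_I\big|>1$ for some $i$. All other $v\ge0$ are *good*. For a fixed point $q$, write $p_q(v)=\mathbf P(q\text{ lands}\mid\mathcal G_v)$.

**Lemma 4 (Unpredictability).** *Let $\Gamma=280/\beta$.*

*(a) For integers $k\ge2n$, $\Theta(v+k)$ is uniform modulo $2\pi$ given $\mathcal G_v$. In particular, $p_q(v)\le4/n$ if $c(q)\ge v+2n$.*

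*(b) If $v$ is good and $1\le c(q)-v\le2n$, then $p_q(v)\le\Gamma/(c(q)-v)$.*

*(c) With probability $1-o(1)$, at most $n$ integers in $[1,\ell n]$ are bad.*

*Proof.* See Appendix B. □

Two difficulties remain. Missed queries carry information about the twist, and the run depends on $\tau$. We handle both by guessing which long-range queries hit the ridge.

**The simulation.** Fix a deterministic algorithm with $T$ queries and a set $H\subset\{1,\dots,T\}$. The simulation $\mathrm{Sim}(H)$ does not use $\tau$. It maintains a frontier $v$, initially $0$, and a set $\mathcal P$ of pending points, initially empty. It treats the $i$-th query $q$ as follows.

1. If $i\in H$, it aborts unless $c(q)>v+2n$ and $q$ lands. If both hold, it *jumps*: it sets $v\leftarrow c(q)$ and answers with $F_\infty\circ\Phi$.
2. If $i\notin H$ and $c(q)>v+2n$, it answers with $b$ without testing whether $q$ lands.
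3. If $i\notin H$ and $v<c(q)\le v+2n$, the query is *near*. If $q$ lands, it sets $v\leftarrow c(q)$ and answers with $F_\infty\circ\Phi$. Otherwise it adds $q$ to $\mathcal P$ and answers with $b$.
4. If $i\notin H$ and $c(q)\le v$, it answers with $F_\infty\circ\Phi$.

A point leaves $\mathcal P$ as soon as $c(q)\le v$. After each query, the simulation takes unit steps $v\leftarrow v+1$ for as long as $v$ is bad or $\sum_{q\in\mathcal P}p_q(v)>1/2$. These steps end almost surely, because there are infinitely many good integers.

The jumps divide the run into epochs $0,\dots,|H|$. Let $Y_j$ be the advance of the frontier in epoch $j$ due to near queries and to unit steps from good integers. The *history* consists of the run so far and the variables generating $\mathcal G_v$.

**Lemma 5 (Slow Progress).** *Just before any query, the law of the twist given the history has density at most $2$ with respect to its law given $\mathcal G_v$, with $v$ held fixed. Moreover, for each epoch $j$,*
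$$\mathbf P(\text{no abort})\le(8/n)^{|H|},\qquad\mathbf E[Y_j;\ \text{no abort}]\le6\Gamma T\,(8/n)^{|H|}.$$

*Proof.* Every past test either is determined by $\mathcal G_v$ or concerns a pending point. So a twist produces the given history exactly when it has the given $\mathcal G_v$-variables and no pending point lands. The rule for unit steps and a union bound show that the latter event has conditional probability at least $1/2$. This proves the density bound.

By Lemma 4(a), each required jump then occurs with conditional probability at most $8/n$. This gives the first inequality.

For a near query $q$ made at frontier $v$, define
$$Z_q=(c(q)-v)\mathbf 1\{q\text{ lands}\}+2\sum_{w=v}^{c(q)-1}p_q(w).$$
A jump empties $\mathcal P$, and a unit step from a good $w$ requires $1<2\sum_{q\in\mathcal P}p_q(w)$. Hence $Y_j\le\sum Z_q$, where the sum is over the near queries of epoch $j$.

The frontier is good whenever a query is made, and $p_q(\cdot)$ is a martingale. The density bound and Lemma 4(b) give
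$$\mathbf E[Z_q\mid\text{history}]\le2\cdot3\,(c(q)-v)\,p_q(v)\le6\Gamma.$$
Therefore $\mathbf E[Y_j;\ \text{the first }j\text{ jumps occur}]\le6\Gamma T(8/n)^j$. The history before the next required jump determines $Y_j$. Each remaining jump thus contributes a further factor of at most $8/n$. □

**Theorem 2.** *For $d=2$, $N(\epsilon)=\Omega(\epsilon^{-1}\log\log\frac1\epsilon)$. This holds even for the $C^\infty$ members of $\mathcal F(X,1)$.*

*Proof.* Let $K=960$, and let $n=2^J$ be the largest power of two with $\epsilon<\frac3{4nK(K+3)}$. By Lemma 2, it suffices to show that $T=\lfloor n\ln J/100\rfloor$ queries reach the summit with probability $o(1)$.

Suppose the real run first reaches the summit at query $i$. Run the simulation alongside it, building $H$ on the way. Put an index in $H$ exactly when its query $q$ lands and satisfies $c(q)>v+2n$ and $t(q)<\tau$. Stop adding indices once $v+2n\ge\tau$ or query $i$ is reached.

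By (2), the two runs receive the same answers until that moment. Also, the move that first makes $v+2n\ge\tau$ leaves $v\le\tau$. So there is an $H$ for which $\mathrm{Sim}(H)$ does not abort and one of the following holds:

- **(i)** $\tau\in[v,v+2n]$ for some frontier value $v$ of $\mathrm{Sim}(H)$;
- **(ii)** some query $q$, made after all indices in $H$ and at a frontier $v<\tau-2n$, has $\Phi(q)\in\Sigma$.

*Event (i).* On the event of Lemma 4(c), the intervals $[v,v+2n]$ cover at most $n+\sum_j(Y_j+2n+1)$ integers of $[1,\ell n]$. The variable $\tau$ is independent of the twist. Summing Lemma 5 over $H$ gives
$$\mathbf P(\text{i})\le o(1)+\frac2{\ell n}\sum_H(8/n)^{|H|}(|H|+1)(6\Gamma T+4n).$$
Since $|H|+1\le2^{|H|}$ and $\sum_H(16/n)^{|H|}\le e^{16T/n}\le J^{0.16}$, we obtain
$$\mathbf P(\text{i})\le o(1)+O\big(J^{0.16+2/3-1}\ln J\big)=o(1).$$

*Event (ii).* Recall that $R\ge n^{-1/5}$. If $\Phi(q)\in\Sigma$, then $|t(q)-\tau|=O(n^{1/5})$ and $\angle(\Phi(q),e_1)=O(n^{-4/5})$. As $|\Theta'|\le15/n$, the polar angle of $q$ is then within $O(n^{-4/5})$ of $\Theta(\tau)$.

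Given the history, the condition on $t(q)$ has probability $O(n^{-4/5})$ over $\tau$. For each $\tau>v+2n$, the condition on the polar angle has probability $O(n^{-4/5})$, by Lemma 4(a) and the density bound. Summing over $H$ and the query index gives
$$\mathbf P(\text{ii})=O\big(Te^{8T/n}n^{-8/5}\big)=o(1).\qquad\square$$

### 3.3 The Hard Functions as Robust Returns

**Proposition 1.** *Let $f$ be a $C^2$ function on the simplex $\Delta_{\mathcal A}$. There is an s-rectangular robust MDP with $|\mathcal A|+2$ states, discount factor $1/2$ and a compact convex uncertainty set, in which playing $x\in\Delta_{\mathcal A}$ at every state has robust return $f(x)$.*

*Proof.* Choose $\Lambda$ so that $g=f-\Lambda\|\cdot\|^2$ is concave. From the initial state, action $a$ leads to a state labelled $a$. There, repeating $a$ pays $2\Lambda$ and other actions pay $0$. The process then enters an absorbing state with zero reward.

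Only the reward vector at the initial state is uncertain. It ranges over the convex hull of the vectors
$$r_y(a)=g(y)+\langle\nabla g(y),e_a-y\rangle,\qquad y\in\Delta_{\mathcal A}.$$
By concavity, $\min_y\langle r_y,x\rangle=g(x)$. The robust return is $g(x)+\Lambda\|x\|^2=f(x)$. □

Taking $X$ to be a regular simplex, Theorems 1 and 2 apply to algorithms that see only the robust return on this policy class. The size of the rewards grows with the curvature of $f$.

## 4 Non-Differentiable Case

We now match both lower bounds on all of $\mathcal F(X,C)$, using only function values. Let $d\ge2$ and $D=\mathbf{diam}(X)$, and put
$$G(x)=\frac{f(\mathbf{proj}_Xx)-\mathrm{dist}(x,X)}{2\sqrt d},\qquad\sigma=\frac\epsilon{4\sqrt d\,CD},\qquad r=\sigma^{1/d}.$$
One query evaluates $G$ at any point of $\mathbb R^d$. The function $G$ is 1-Lipschitz for $\|\cdot\|_\infty$, and we use that norm for all nets and Lipschitz constants below.

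Call a box $Q$ a *trap* if there is a $\sigma$-Lipschitz $\phi$ such that $G-\phi$ is larger at some point of $Q$ than at every boundary point of $Q$.

**Lemma 6 (Trap).** *Let $\epsilon<1$. Given a trap with sides at most $4r$, an $\epsilon$-optimal point can be found with $O(\sigma^{-(d-1)})$ queries.*

*Proof.* The maximum of $G-\phi$ over $Q$ is attained at an interior point $y$. Then $y$ is a local maximizer of $2\sqrt d\,G-\frac\epsilon{2CD}\|\cdot-y\|$. If $y\notin X$, moving toward $\mathbf{proj}_Xy$ would increase this function. So $y\in X$.

We use Clarke's necessary condition [7]: a local minimizer $y$ of a Lipschitz function $\varphi$ over a convex set $X$ satisfies $0\in\partial\varphi(y)+N_X(y)$, where $N_X$ is the normal cone. With the sum rule, it gives $g\in\partial f(y)$ such that
$$\langle g,x-y\rangle\le\frac\epsilon{2CD}\|x-y\|\qquad\forall x\in X.$$
By (1), $f(y)\ge f^*-\epsilon/2$.

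Now evaluate $G$ on a $\sigma$-net of $Q$, which has $O((r/\sigma)^d)=O(\sigma^{-(d-1)})$ points. The projection of the net point nearest to $y$ is $\epsilon$-optimal. □

**Warm start.** The cube $\mathcal K=[-2D,2D]^d$ contains $\{G\ge G(0)\}$. Evaluate $G$ at $0$ and at $\lceil\sigma^{-(d-1)}\rceil$ uniform points of $\mathcal K$. Let $x_0$ be the best of these points, and put
$$m=G(x_0),\qquad\mathcal H=\{G>m\},\qquad V=3\,\mathrm{vol}(\mathcal K)\,\sigma^{d-1}.$$
With probability at least $1-e^{-3}$, some sample reaches the upper $3\sigma^{d-1}$-quantile of $G$ on $\mathcal K$, and then $\mathrm{vol}(\mathcal H)\le V$. We condition on this event. Since $G$ is 1-Lipschitz, it also implies $\max G\le m+V^{1/d}$.

A *wall* is an axis-parallel $(d-1)$-dimensional cube. Only the part of a wall that lies in $\mathcal H$ needs a fine search.

**Lemma 7 (Wall Scan).** *Let $W$ be a wall of side $a$, and let $h,p>0$. With*
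$$O\big((1+a/h)^{d-1}+\mathrm{area}(W\cap\mathcal H)/p^{d-1}\big)$$
*evaluations on $W$, one can ensure that every point of $W$ with $G\ge m+h$ is within $p$ of an evaluated point.*

*Proof.* Split $W$ into $\lceil3a/h\rceil^{d-1}$ equal cells and evaluate their centres. Mark a cell if its centre has value at least $m+2h/3$. Every cell containing a point with $G\ge m+h$ is marked, and every marked cell lies in $\mathcal H$. Evaluate a $p$-net of each marked cell. A cell of side $s$ needs $O(1+(s/p)^{d-1})$ points. □

**Theorem 3.** *$N(\epsilon)=O(\epsilon^{-(d-1)})$ for $d\ge3$, and $N(\epsilon)=O(\epsilon^{-1}\log\log\frac1\epsilon)$ for $d=2$. Function values suffice.*

*Proof.* We find a trap with sides at most $4r$ within the stated expected cost, and then apply Lemma 6. Stopping at four times the bound on the expected cost leaves success probability at least $\frac34(1-e^{-3})>\frac12$.

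*Case $d\ge3$.* At step $k=0,1,\dots$, draw $a$ uniformly from $[r,2r]$. Scan the faces of the cube $x_k+[-a,a]^d$ with
$$h=(k+1)\sigma r/2,\qquad p=\sigma r/2.$$
If an evaluated point has value at least $G(x_k)+\sigma r/2$, call it $x_{k+1}$. Otherwise stop.

By induction, $G(x_k)\ge m+k\sigma r/2$. So the number of steps is $O(V^{1/d}/(\sigma r))=O(\sigma^{-2/d})$. At the last step, Lemma 7 gives $G<G(x_k)+\sigma r$ on the boundary of the cube. The cube is therefore a trap, with $\phi=\sigma\|\cdot-x_k\|_\infty$.

By Fubini's theorem, each face meets $\mathcal H$ in expected area at most $V/r$. Step $k$ thus has expected cost $O\big((\sigma(k+1))^{-(d-1)}+\sigma^{-1}\big)$. Since $d\ge3$, the total is
$$O\big(\sigma^{-(d-1)}+\sigma^{-1-2/d}\big)=O(\sigma^{-(d-1)}).$$

*Case $d=2$: finding the scale.* To *test* a radius $a$, evaluate a $(\sigma a/16)$-net of the boundary of $x_0+[-a,a]^2$. This costs $O(1/\sigma)$. The test is positive if some value is at least $m+\sigma a/16$. If it is negative, then $G<m+\sigma a/8$ on that boundary.

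If the test of $r$ is negative, that square is a trap and we are done. Every radius above $4D$ tests negative, since the boundary then lies outside $\mathcal K$. So bisection over the radii $2^jr$ finds, in $O(\log\log\frac1\sigma)$ tests, a radius $a$ that tests positive while $2a$ tests negative.

Let $y_0$ witness the positive test, and put
$$h=\sigma a/16,\qquad Q_0=x_0+[-2a,2a]^2,\qquad\phi_0=\tfrac\sigma4\big(\|\cdot-x_0\|_\infty-a\big)_+.$$

*Case $d=2$: shrinking the trap.* We maintain a box $Q_k$ with sides at most $a_k=4a2^{-k}$, a point $y_k\in Q_k$, and a $\sigma$-Lipschitz function $\phi_k\ge0$. With $G_k=G-\phi_k$, the invariant is
$$G_k(y_k)\ge m+h,\qquad G_k<G_k(y_k)\ \text{ on the boundary of }Q_k.\tag{3}$$
It holds for $k=0$, because $G_0<m$ on the boundary of $Q_0$.

While $a_k>4r$, draw a uniformly shifted square grid of spacing $a_k/8$. Scan the parts of its lines inside $Q_k$, with parameters $h$ and $p=\sigma r/100$. Let $y_{k+1}$ maximize $G_k$ among $y_k$ and the points just evaluated.

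On these lines, $G_k\le G_k(y_{k+1})+2p$. For points with $G<m+h$, this follows from (3) and $\phi_k\ge0$. For the other points it follows from Lemma 7, as $G_k$ is 2-Lipschitz.

Let $Q_{k+1}$ be the intersection of $Q_k$ with the $3\times3$ block of grid cells centred on a cell containing $y_{k+1}$. Its sides are at most $3a_k/8\le a_{k+1}$. Put
$$\phi_{k+1}=\phi_k+\frac{24p}{a_k}\|\cdot-y_{k+1}\|_\infty.$$
The added term vanishes at $y_{k+1}$ and is at least $3p$ on the new parts of the boundary, so (3) is preserved. The Lipschitz constant of $\phi_{k+1}$ is at most $\sigma/4+48p/r\le\sigma$.

The grid meets $\mathcal H$ in expected length at most $16V/a_k$. Round $k$ therefore has expected cost $O(1+2^{-k}/\sigma+1/(a_kr))$. Since $r^2=\sigma$, these costs sum to $O(1/\sigma)$. The last box is the required trap. □

### 4.1 Single Dimension

For $d=1$, condition (1) forces every interior local minimum to have value $f^*$, because $0$ is a subgradient there. Suppose $x^*<x<y$, where $x^*$ is a maximizer and $f(x)\le f(y)$. The minimum of $f$ on $[x^*,y]$ is then attained in the interior, so $x$ is a maximizer too.

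By this observation and its mirror image, ternary search never discards all maximizers. Hence $N(\epsilon)=O(\log\frac1\epsilon)$. The one-dimensional case is easy because a single point separates the domain, whereas a separating wall in $\mathbb R^d$ has about $\epsilon^{-(d-1)}$ places where a ridge can cross it.

## 5 Discussion

For Lipschitz functions on a fixed convex body, the PL condition lowers the exponent of grid search from $d$ to $d-1$ and no further. In the plane, an additional factor $\log\log\frac1\epsilon$ is both necessary and sufficient. Differentiability without a curvature bound does not change these answers.

Consequently, the $O(\epsilon^{-1})$ argument of [3] needs smoothness as a separate assumption, and its one-dimensional technique does not extend on the same hypotheses. This does not exclude an $O(\epsilon^{-2})$ rate for tabular s-rectangular robust MDPs with bounded rewards. A proof of such a rate must use more of their structure, such as weak concavity or the Bellman equation.

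Our algorithms for $d\ge2$ are randomized, and we have not determined whether deterministic algorithms can match them.

## References

[1] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[2] D. Aldous. Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 1983.

[3] Anonymous. Towards faster global convergence of robust policy gradient methods. Submitted to EWRL, 2023.

[4] I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 1998.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.

[7] F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[8] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions. *Annals of Probability*, 1998.

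[9] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

[10] T. Kitamura, A. Ghosh, A. Ayoub, T. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

[11] G. Kornowski, S. Padmanabhan, and O. Shamir. On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization. arXiv:2409.10323, 2024.

[12] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.

[13] S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.

[14] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] W. Ou and X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak-Łojasiewicz objectives. arXiv:2609.03990, 2026.

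[16] Q. Wang, C. P. Ho, and M. Petrik. Policy gradient in robust MDPs with global convergence guarantee. arXiv:2212.10439, 2022.

[17] L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

[18] P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. arXiv:2212.13551, 2023.

## A The Ridge: Proof of Lemma 1

**Construction.** Fix a smooth $\psi$ that vanishes on $(-\infty,0]$. Let its derivative increase from $0$ to $1$ on $[0,1]$, equal $1$ on $[1,2]$, decrease to $-1$ on $[2,3]$, and equal $-1$ afterwards. Then
$$\psi(2)\ge1,\qquad\psi\ge0\ \text{ on }(-\infty,3],\qquad\psi(t)\le\min\{3,6-t\}.$$

Write $x=zu+w$ with $w\perp u$, and put $\eta=\lambda\delta/4$. Let $\omega$ be smooth and convex, with $\omega(t)=|t|$ for $|t|\ge\eta$. Define
$$\varphi(z)=2\lambda z+\lambda\psi\Big(\frac{z-R}\lambda\Big),\qquad h(x)=3\eta+\varphi(z)-\sqrt{\|w\|^2+\eta^2},$$
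$$F=\tfrac12\big(h+b+\omega(h-b)\big).$$

The function $F$ is a smoothed maximum. It satisfies $\max\{h,b\}\le F\le\max\{h,b\}+\eta/2$. It equals $h$ where $h\ge b+\eta$, and it equals $b$ where $h\le b-\eta$.

Since $h(0)-b(0)=2\eta$, we have $F=h$ near $0$, so $F$ is $C^\infty$. Elsewhere,
$$\nabla F=\alpha\nabla h+(1-\alpha)\nabla b\quad\text{for some }\alpha\in[0,1].$$
As $\|\nabla h\|\le2$, this gives $\|\nabla F\|\le2$. Dropping the $\psi$ term defines $F_\infty$ and proves (d).

**Proof of (c).** We have $F=b$ off the closed set $U=\{h\ge b-\eta\}$. Every $x\in U$ satisfies
$$\|w\|\le\lambda\delta+\varphi(z)+\lambda\|x\|.$$
We consider three ranges of $z$.

- If $z\le0$, then $(1-\lambda)\|w\|+\lambda|z|\le\lambda\delta$, so $\|x\|\le\delta$.
- If $0<z\le R$ and $\|x\|>\delta$, then $\|w\|\le4\lambda\|x\|$. Hence $\angle(x,u)\le5\lambda$ and $\|w\|\le5\lambda$. If also $\|x\|\ge R$, then $R-z\le\|w\|$, so $x\in\Sigma$.
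- If $z>R$, the bound $\psi(t)\le6-t$ gives $(1-3\lambda)(z-R+\|w\|)\le10\lambda$, so $x\in\Sigma$.

**Proof of (b).** The function $\varphi$ has slope at least $2\lambda$ up to $R+2\lambda$, is concave after that point, and decreases after $R+3\lambda$. So $h$ attains its maximum $h^*$ at a point $x^*=z^*u$ with $z^*\in[R+2\lambda,R+3\lambda]$, and
$$2\eta+2\lambda R+\lambda\le h^*\le6\lambda.$$
Wherever $F\ne h$, we have $F\le3\eta/2$. Hence $\max F=h^*$.

Outside $\Sigma$, either $F=b\le0$ or $z\le R$. In both cases $F\le5\eta/2+2\lambda R\le h^*-3\lambda/4$.

**Proof of (a).** It remains to prove the last inequality. On $B(0,3)$ we have $\max F-F\le9\lambda$, so the inequality holds wherever $\|\nabla F\|\ge\lambda/6$. The following cases cover all points.

1. Suppose $z<0$ or $z>R+3\lambda$. Then $z\varphi'(z)\le0$, so $\langle\nabla h,\nabla b\rangle\ge0$. Both gradients have norm at least $\lambda$, which gives $\|\nabla F\|\ge\lambda/\sqrt2$.
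2. Suppose $\|w\|\ge\eta$. The component along $-w$ gives $\|\nabla F\|\ge\alpha/\sqrt2$. The triangle inequality gives $\|\nabla F\|\ge\lambda-3\alpha$. Together they give $\|\nabla F\|\ge\lambda/(1+3\sqrt2)\ge\lambda/6$.
3. Suppose $0\le z\le R+3\lambda$ and $\|w\|<\eta$. Then $h-b\ge(3-\sqrt2)\eta>\eta$, so $F=h$ near $x$. If $z\le R+2\lambda$, then $\|\nabla F\|\ge2\lambda$. Otherwise $h$ is concave on a half-space containing $x$ and $x^*$, so
$$h^*-h(x)\le\|\nabla h(x)\|\,\|x-x^*\|\le\|\nabla F(x)\|.\qquad\square$$

## B The Twist: Proof of Lemma 4

**(a)** The integers in $(v,v+k]$ contain a dyadic interval $I$ of length $n$. The variable $\zeta_I$ is independent of $\mathcal G_v$, and $\Theta(v+k)$ equals $\zeta_I$ plus a function of the other variables. This gives uniformity. The landing probability is then $20/(2\pi n)\le4/n$.

**(b)** Let $k=c(q)-v$, and let $i\ge0$ be least with $2^i\ge k/4$. Then $(v,v+k]$ contains a dyadic interval $I$ of length $2^i\le n/2$.

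Condition on all variables except $\xi_I$, and write $S'_w=S_w-\beta\xi_I$ for $w\in I$. By the Cauchy–Schwarz inequality,
$$\beta|I|\ \ge\ \frac{\partial\,(n\Theta(v+k))}{\partial\xi_I}=\beta\sum_{w\in I}\frac1{1+S_w^2}\ \ge\ \frac{\beta|I|^2}{\sum_{w\in I}(3+2S_w'^2)}.$$
By the upper bound, $\Theta(v+k)$ ranges over an interval of length at most $1$. That interval meets at most one of the $2\pi$-translates of the landing arc, which has length $20/n$. Since $\xi_I$ has density $1/2$, the conditional probability of landing is at most
$$\frac{10}{\beta|I|^2}\sum_{w\in I}(3+2S_w'^2).$$

The $\mathcal G_v$-measurable terms of $S'_w$ come from intervals containing both $v$ and $w$. If there are any, they form one of the sums in the definition of a bad integer, so their total is at most $1$ in absolute value. The other terms are independent and centred. Hence
$$\mathbf E[S_w'^2\mid\mathcal G_v]\le1+\beta^2J\le2,$$
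and $p_q(v)\le70/(\beta|I|)\le\Gamma/k$.

**(c)** Each of the $J$ sums in the definition has at most $J$ independent centred terms in $[-\beta,\beta]$. By Hoeffding's inequality [5] and a union bound, $v$ is bad with probability at most
$$2J\exp\Big(-\frac1{2\beta^2J}\Big)=2Je^{-J^{1/3}/2}.$$
The expected number of bad integers in $[1,\ell n]$ is therefore $o(n)$, and Markov's inequality gives the claim. □
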